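# Near-Optimal Extrapolation Schedules in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedExProx (Li et al., 2024) adds server extrapolation to FedProx. For smooth convex clients with a common minimizer, its best constant extrapolation parameter gives error $C/K$ after $K$ rounds, where $C$ depends on the problem and on the number of sampled clients. We keep the algorithm and the assumptions, and let the parameter follow a schedule fixed in advance. The last iterate then has error of order $C\max\{K^{-p},\delta^{1-1/p}/K\}$. Here $p=\log_2(1+\sqrt2)\approx1.27$, and $\delta\in[0,1]$ is the share of $C$ caused by client sampling. We also prove that no predetermined nonnegative schedule improves the exponent of $\delta$, or the factor $1/K$ that multiplies it. Thus extrapolation alone gives a polynomial speed-up under partial participation, and we determine the exponent of that speed-up.

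## 1 Introduction

In federated learning, a server and $n\ge2$ clients solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}$$

where only client $i$ can access $f_i$. In FedProx (Li et al., 2020), the sampled clients return proximal points and the server averages them. FedExProx (Li et al., 2024) lets the server move past the average:

$$x_{k+1}=x_k+\alpha_k\Big(\frac1\tau\sum_{i\in S_k}\operatorname{prox}_{\gamma f_i}(x_k)-x_k\Big).\tag{2}$$

The sets $S_k$ are independent and uniform among the subsets of $\tau$ clients.

Suppose the $f_i$ are convex and $L_{\max}$-smooth with a common minimizer $x_\star$, and let $R=\|x_0-x_\star\|$. Let $L_\gamma$ be a smoothness constant of the average $M^\gamma$ of their Moreau envelopes. Put

$$\ell=\frac{L_{\max}}{1+\gamma L_{\max}},\quad \nu=\frac{n-\tau}{\tau(n-1)},\quad L_{\gamma,\tau}=\nu\ell+(1-\nu)L_\gamma,\quad \delta=\frac{\nu\ell}{L_{\gamma,\tau}}.\tag{3}$$

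Theorem 1 of Li et al. (2024) shows that, with $\alpha_k\equiv1/(\gamma L_{\gamma,\tau})$, a uniformly chosen iterate $\bar x_K$ satisfies

$$\mathbb E f(\bar x_K)-\inf f\le L_{\gamma,\tau}(1+\gamma L_{\max})\frac{R^2}{K}.\tag{4}$$

That choice optimizes their bound over constant parameters. We ask what the best *sequence* $(\alpha_k)$ achieves.

For $\tau=n$, iteration (2) is gradient descent on $M^\gamma$, so known long-step schedules apply. For $\tau<n$, long steps amplify the sampling noise. The variance of this noise scales with the function value, which long steps also inflate. The main task is to control this feedback.

### 1.1 Contributions

Throughout, $\rho=1+\sqrt2$, $p=\log_2\rho\approx1.2716$ and $s=1/p\approx0.7864$.

- **A faster rate for the same method.** For every $\tau$ and $\gamma$, an explicit schedule improves (4) by a factor of order $\min\{K^{p-1},\delta^{s-1}\}$. The guarantee holds for the last iterate (Theorem 1).
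- **A faster linear rate.** Under strong convexity or quadratic growth, the dependence on the condition number $\kappa$ drops from $\kappa$ to $\kappa^s+\kappa\delta^{1-s}$ (Corollary 1).
- **A lower bound with the same exponent.** For every $\tau<n$, every $\epsilon>0$ and all large $K$, each schedule has worst-case error of order at least $\delta^{1-s+\epsilon}$ times the bound (4) (Theorem 2).

**Table 1.** Guarantees for iteration (2), up to constants. Convex errors are in units of $L_{\gamma,\tau}(1+\gamma L_{\max})R^2$.

| Extrapolation | Participation | Convex error | Rounds per halving of the error |
|---|---|---|---|
| Constant (Li et al., 2024; Anyszka et al., 2024) | any $\tau$ | $1/K$ | $\kappa$ |
| Silver steps (Altschuler and Parrilo, 2025) | $\tau=n$ | $K^{-p}$ | $\kappa^s$ |
| **Theorem 1, Corollary 1** | any $\tau$ | $K^{-p}+\delta^{1-s}/K$ | $\kappa^s+\kappa\delta^{1-s}$ |
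| **Theorem 2** (lower bound) | $\tau<n$ | $\delta^{1-s+\epsilon}/K$ | not treated |

### 1.2 Related work

**Server extrapolation.** Necoara et al. (2019) analyzed extrapolated random projections, and Jhunjhunwala et al. (2023) added extrapolation to FedAvg. Anyszka et al. (2024) sharpened the linear rates of FedExProx for quadratics and under the Polyak–Łojasiewicz (PŁ) condition. We know of no earlier improvement in the order of (4) for general convex clients and $\tau<n$.

**Long steps.** Altschuler and Parrilo (2025) proved the rate $K^{-p}$ for gradient descent. Our rule for joining two schedules is a variant of those of Grimmer et al. (2024) and Zhang and Jiang (2024). Stochastic schedules have been designed for noise of bounded variance (Bai et al., 2025; Bai and Zhou, 2026; Grimmer and Shen, 2026; arXiv:2612.38556); see also arXiv:2612.50733. The noise in (2) has no uniform variance bound, and it vanishes at the solution.

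**Lower bounds for schedules.** Building on Ma and Chen (2026) and Jung et al. (2026), Ye and Liu (2026) showed that the exponent $p$ is optimal for deterministic gradient descent. Jeong and Hong (2026) showed optimality up to constants. We use one lemma of Ye and Liu, stated as Fact 3. The idea of splitting an extremal schedule, used in Lemma 5, comes from Jung et al. and from Ye and Liu.

**Last iterate.** We apply the suffix comparison of Shamir and Zhang (2013) to whole blocks of steps. We combine it with linear decay (Zamani and Glineur, 2023; Defazio et al., 2023).

**Momentum.** Accelerated minibatch methods (Woodworth and Srebro, 2021; Novoselov et al., 2026), run on $M^\gamma$ with independently drawn clients, have error of order $(L_\gamma/K^2+\ell/(\tau K))R^2$ in $M^\gamma$. They keep auxiliary sequences and are not of the form (2). For $\tau\le n/2$ their rate is at least as good as ours. Theorem 2 shows that no schedule closes this gap.

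## 2 Preliminaries

**Definition 1 (Proximity operator and Moreau envelope).** For $\gamma>0$, the minimizer of $z\mapsto f_i(z)+\frac1{2\gamma}\|z-x\|^2$ is $\operatorname{prox}_{\gamma f_i}(x)$, and the minimum value is $M_i(x)$. We write $M^\gamma=\frac1n\sum_iM_i$.

Our assumptions are those behind (4).

**Assumption 1 (Convexity).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and differentiable.

**Assumption 2 (Interpolation regime).** Some $x_\star$ satisfies $\nabla f_i(x_\star)=0$ for all $i$.

**Assumption 3 (Smoothness).** Each $f_i$ is $L_{\max}$-smooth.

Each $M_i$ is then $\ell$-smooth. We therefore take $0<L_\gamma\le\ell$, which gives $L_\gamma\le L_{\gamma,\tau}\le\ell$. The set of minimizers of $f$ is $\mathcal X_\star$. A *schedule* is a deterministic sequence $\alpha_0,\dots,\alpha_{K-1}\ge0$.

## 3 Scheduled extrapolation

The schedule is assembled from the following sequences. The parameter $T$ is the sum of the entries, and $w$ limits how much the sequence amplifies noise.

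**Definition 2.** For $T>0$ and $w\ge3$, define the finite sequence $B(T,w)$ recursively.

1. If $T\le1$, it is the single entry $T$.
2. If $T>1$ and $w\ge4$, it is $\big(B(T/\rho,\sqrt2\,w),\ T/\rho^2,\ B(T/\rho,3w/4)\big)$.
3. If $T>1$ and $w<4$, let $t_r=\frac{72T}{r(r-1)}$, and let $\bar r$ be the first $r\ge9$ with $t_r\le1$. For $r=9,\dots,\bar r-1$ in turn, list $B(t_r/r,16)$ followed by the entry $t_{r+1}/r$. End with the entry $t_{\bar r}$.

Each recursive call divides $T$ by at least $\rho$, so the recursion terminates.

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $\gamma>0$, $1\le\tau\le n$ and $K\ge1$. With $1/0=\infty$, set*

$$T=\min\Big\{\frac1{16\delta},\Big(\frac K{64}\Big)^p\Big\},\qquad J=\Big\lfloor\frac K{64T^s}\Big\rfloor .$$

*Concatenate $B(rT/J,3)$ for $r=J,J-1,\dots,1$. The result has at most $K$ entries; pad it with zeros to get $\eta_0,\dots,\eta_{K-1}$. Then FedExProx with $\alpha_k=\eta_k/(2\gamma L_{\gamma,\tau})$ satisfies*

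$$\mathbb E f(x_K)-\inf f\le800\,L_{\gamma,\tau}(1+\gamma L_{\max})R^2\max\Big\{\frac1{K^p},\frac{\delta^{1-s}}K\Big\}.\tag{5}$$

The proof has three ingredients. First, comparing a stretch of iterates with the conditional mean of its endpoint gives an inequality that holds exactly under sampling (Lemma 1). Second, this inequality lets us pay for the noise at iterates with large function values out of the progress made in the same block (Lemma 2). Third, Definition 2 keeps the noise amplification bounded (Lemma 3). Rule 2 alone would give a silver-type schedule, for which our amplification bound grows as a power of $T$. Rule 3 removes this growth while lengthening the schedule by only a constant factor.

**Remark 1.** Suppose $L_\gamma=\ell$, the only choice available when just $L_{\max}$ is known. Then (4) equals $L_{\max}R^2/K$ for every $\tau$, so it shows no benefit from sampling more clients. In this case $\delta=\nu\le1/\tau$, and (5) is smaller by a factor of order at least $\min\{K^{0.27},\tau^{0.21}\}$.

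**Remark 2.** The proof first bounds the suboptimality of $M^\gamma$, using only the smoothness of the envelopes. That bound is (5) without the factor $1+\gamma L_{\max}$. With $\ell=1/\gamma$, it also holds for proper closed convex $f_i$ with a common minimizer. This includes extrapolated random projections with the sampling used in (2).

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose $M^\gamma(x)-\inf M^\gamma\ge\frac{\mu_\gamma}2\operatorname{dist}^2(x,\mathcal X_\star)$ for all $x$, and let $\kappa=L_{\gamma,\tau}/\mu_\gamma\ge1$. Repeat $B(T,3)$ with $T=\min\{\kappa,1/(16\delta)\}$, scaled as in Theorem 1. For $0<\varepsilon\le1/2$, the method reaches $\mathbb E\operatorname{dist}^2(x_K,\mathcal X_\star)\le\varepsilon R^2$ after*

$$K=O\big((\kappa^s+\kappa\delta^{1-s})\log(1/\varepsilon)\big)$$

*rounds.*

If $f$ is $\mu$-strongly convex, the hypothesis holds with $\mu_\gamma=\mu/(1+\gamma L_{\max})$, by (8) below. It also holds if $M^\gamma$ satisfies the PŁ condition with constant $\mu_\gamma$ (Karimi et al., 2016). In these two cases Li et al. (2024) and Anyszka et al. (2024, Theorem 7.5), respectively, obtain $O(\kappa\log(1/\varepsilon))$.

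## 4 Limits of extrapolation

The second term of (5) is necessary, up to an arbitrarily small change in the exponent of $\delta$.

**Theorem 2.** *For every $q\in(1/2,s)$ there is $c_q>0$ with the following property. Let $n\ge3$, $1\le\tau<n$, $\gamma,L_{\max}>0$ and $L_\gamma\in[3\ell/n,\ell]$. Suppose*

$$K\delta^q\ge1+\frac{\ell}{\nu\tau^2L_\gamma}+\log\frac{KL_{\max}}{L_\gamma}.\tag{6}$$

*For every schedule of length $K$ there is an instance satisfying Assumptions 1–3, with $L_\gamma$-smooth $M^\gamma$ and $R>0$, on which*

$$\mathbb E f(x_K)-\inf f\ge c_q\,L_{\gamma,\tau}(1+\gamma L_{\max})R^2\,\frac{\delta^{1-q}}K.\tag{7}$$

The proof uses two kinds of instance. On a feasibility problem in the plane, sampling noise limits the useful length of a step $\gamma\alpha_k$ to $O(1/(\nu\ell))$ (Lemma 4). With identical clients, the sum of the steps truncated at that level is too small to beat (7), unless the method is unstable (Lemma 5).

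**Remark 3.** Take $n\ge3$, $L_\gamma=\ell$ and $\gamma L_{\max}\le1$, so that $\delta=\nu$. Identical clients and the result of Jeong and Hong (2026) give the lower bound $\Omega(L_{\max}R^2K^{-p})$ for every $\tau$. If $\tau<n$, then $\nu\tau^2\ge1$, so (6) can fail only when $K=O_q(\nu^{-s})$. In that range $\nu^{1-s}/K=O_q(K^{-p})$. Hence, for all $K$ and $\tau$, the best worst-case error over schedules, divided by $L_{\max}R^2$, lies between

$$c_q'\max\{K^{-p},\nu^{1-q}/K\}\qquad\text{and}\qquad800\max\{K^{-p},\nu^{1-s}/K\}.$$

## 5 Conclusion

### 5.1 Limitations

The improvement over (4) is in order of magnitude. The constant 800 is not optimized, and we make no claim about practical performance. The schedule requires $K$, $L_\gamma$ and $L_{\max}$, and the proximal points must be exact. Theorem 2 concerns the last iterate of deterministic nonnegative schedules, and it leaves a factor $\delta^{s-q}$ between the two bounds.

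### 5.2 Future work

It would be useful to remove that factor and to allow inexact proximal points. Random and adaptive extrapolation rules are not covered by Theorem 2 and may do better.

# Appendix

## A Notations

For the upper bounds we normalize:

$$h=\frac{M^\gamma-\inf M^\gamma}{2L_{\gamma,\tau}},\qquad\eta_k=2\gamma L_{\gamma,\tau}\alpha_k,\qquad g_k=\nabla h(x_k),\qquad\hat g_k=\frac1{2L_{\gamma,\tau}\tau}\sum_{i\in S_k}\nabla M_i(x_k).$$

Write $h_k=\mathbb Eh(x_k)$, $G_k=\mathbb E\|g_k\|^2$ and $\hat G_k=\mathbb E\|\hat g_k\|^2$. These are finite because there are finitely many sample paths. The *progress* over rounds $i,\dots,j-1$ is

$$D_{i,j}=\sum_{k=i}^{j-1}\Big(\eta_kh_k-\frac{\eta_k^2}2\hat G_k\Big).$$

The *mass* of a sequence of steps is its sum. A *block* is a sequence built by the following two rules, which also assign it two numbers $W$ and $\psi$.

- **Leaf.** A single step $T\in(0,1]$ is a block, with $W=1$ and $\psi=8$.
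- **Join.** Let $u,v\in(0,1)$ satisfy $u+v+uv=1$, and let $B_1,B_2$ be blocks of masses $uT$ and $vT$. Then $(B_1,uvT,B_2)$ is a block of mass $T$, with
$$W=u^2W_1+W_2,\qquad\psi=\max\Big\{\frac{\psi_1}{1+v},\ \psi_2,\ 3uW_1\Big\}.$$

For $\sigma\in[0,\infty)^K$, let $\mathcal R(\sigma)$ be the supremum of $2(F(x_K)-F(x_\star))/\|x_0-x_\star\|^2$ for gradient descent with steps $\sigma$. The supremum is over all dimensions, convex $1$-smooth functions $F$, minimizers $x_\star$ and points $x_0\ne x_\star$. The symbol $C_q$ denotes constants that depend only on $q$.

## B Basic facts

**Fact 1** (Li et al., 2024, Lemmas 2–10). Under Assumptions 1–3, each $M_i$ is convex and $\ell$-smooth, and $\gamma\nabla M_i(x)=x-\operatorname{prox}_{\gamma f_i}(x)$. Also $M_i\le f_i$, and these two functions have the same minimizers and minimum. The same holds for $M^\gamma$ and $f$. Finally,

$$f(x)-\inf f\le(1+\gamma L_{\max})\big(M^\gamma(x)-\inf M^\gamma\big).\tag{8}$$

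**Fact 2** (Li et al., 2024, proof of Theorem 3). For vectors $a_1,\dots,a_n$ with mean $\bar a$,

$$\mathbb E\Big\|\frac1\tau\sum_{i\in S_k}a_i-\bar a\Big\|^2=\nu\Big(\frac1n\sum_i\|a_i\|^2-\|\bar a\|^2\Big).$$

Combine these facts with $\|\nabla M_i\|^2\le2\ell(M_i-\inf M_i)$. The function $h$ is convex and $\frac12$-smooth with minimum $0$, and

$$x_{k+1}=x_k-\eta_k\hat g_k,\qquad\mathbb E_k\hat g_k=g_k,\qquad\mathbb E_k\|\hat g_k-g_k\|^2\le\delta h(x_k),\tag{9}$$

where $\mathbb E_k$ conditions on $S_0,\dots,S_{k-1}$. In particular, $\hat G_k\le G_k+\delta h_k$.

**Fact 3** (Ye and Liu, 2026, Lemma 2.4). For every $c>1$ there is $a\ge2$ with the following property. In any finite nonnegative sequence $\sigma$, select $m\ge0$ entries $b_1,\dots,b_m$, listed in order of position and all larger than $2$. Let $d_1,\dots,d_{m+1}$ be the sums of the remaining entries before, between and after them. Then

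$$\mathcal R(\sigma)\ge\frac1{4(1+d_{m+1})}\prod_{i=1}^m\Big(\frac{b_i-2}{c(a+d_i)}\Big)^2.$$

## C Technical lemmas

**Lemma 1 (Upper bounds on progress).** If rounds $i,\dots,j-1$ have mass $T$, then

- (a) $2D_{i,j}\le\mathbb E\operatorname{dist}^2(x_i,\mathcal X_\star)-\mathbb E\operatorname{dist}^2(x_j,\mathcal X_\star)$;
- (b) $D_{i,j}\le Th_i$;
- (c) $D_{i,j}\le T(h_i+h_j)/2$.

**Lemma 2 (Progress of a block).** If $\eta_i,\dots,\eta_{j-1}$ form a block of mass $T$ with $\delta\psi T\le2$, then

$$D_{i,j}\ge\Big(1-\frac{3W-1}2\,\delta T\Big)Th_j.$$

**Lemma 3 (Short stable blocks).** The sequence $B(T,3)$ is a block of mass $T$ with $W\le3$ and $\psi\le32$. Its length is at most $\max\{1,64T^s\}$.

**Lemma 4 (Planar instance).** Let $\tau<n$, and let $m$ be an integer with $1\le m\le n/3$. Put $H=2^{14}/(\nu\ell)$ and $V=2m\nu\tau^2/n$, and let $\bar T\ge2^{11}H\max\{1,1/V\}$. There is an instance on $\mathbb R^2$ satisfying Assumptions 1–3, with $R=1$ and $(3m\ell/n)$-smooth $M^\gamma$, such that

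$$\sum_{k<K}\min\{\gamma\alpha_k,H\}\le\bar T\quad\Longrightarrow\quad\mathbb Ef(x_K)-\inf f\ge\frac{1+\gamma L_{\max}}{32\bar T}.$$

**Lemma 5 (Budget for long steps).** For $q\in(1/2,s)$, $\sigma\in[0,\infty)^K$ and $\lambda>0$,

$$\sum_k\log\big(1+\lambda(\sigma_k-2)_+\big)\le C_q\big(K\lambda^q+\log(2K)\big)+\log\mathcal R(\sigma).$$

## D Proofs of theorems and corollaries

### D.1 Proof of Theorem 1

**Step 1: Length and progress of the blocks.** Since $K\ge1$ and $\delta\le1$, we have $1\le64T^s\le K$. So $J\ge1$, and by Lemma 3 the $J$ blocks use at most $K$ rounds. By Lemmas 2 and 3, a block $B(T',3)$ with $\delta T'\le1/16$ on rounds $i,\dots,j-1$ satisfies

$$D_{i,j}\ge(1-4\delta T')T'h_j.\tag{10}$$

**Step 2: Pass to the last iterate.** Number the blocks from the end, so that block $r$ has mass $T_r=rT/J$. The last $r$ blocks have total mass $\Theta_r=(r+1)T_r/2$. Let $A_r$ be their total progress divided by $\Theta_r$. Set $A_0=h_K$ and $\Theta_0=0$.

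Suppose block $r$ ends at $x_j$. Then $h_j\ge A_{r-1}$, by Lemma 1(b) for $r\ge2$ and by definition for $r=1$. Hence (10) gives

$$\Theta_rA_r\ge(1-4\delta T_r)T_rA_{r-1}+\Theta_{r-1}A_{r-1}=(\Theta_r-4\delta T_r^2)A_{r-1}.$$

We have $4\delta T_r^2/\Theta_r\le8\delta T/J\le1/(2J)$. By induction all $A_r$ are nonnegative, and

$$A_J\ge\Big(1-\frac1{2J}\Big)^Jh_K\ge\frac{h_K}2.$$

Lemma 1(a) gives $A_J\le R^2/(T(J+1))$. Since $J+1\ge K/(64T^s)$, we obtain $h_K\le128R^2T^{s-1}/K$.

**Step 3: Return to $f$.** By the choice of $T$,

$$T^{s-1}=\max\{(16\delta)^{1-s},(64/K)^{p-1}\}\le3.1\max\{\delta^{1-s},K^{1-p}\}.$$

Multiplying the bound on $h_K$ by $2L_{\gamma,\tau}$ and applying (8) proves (5). ∎

### D.2 Proof of Corollary 1

The hypothesis says that $h\ge\operatorname{dist}^2(\cdot,\mathcal X_\star)/(4\kappa)$. By (10), each block has progress at least $\frac34Th_j$. Lemma 1(a) then shows that each block divides the expected squared distance by at least $1+3T/(8\kappa)$.

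Since $1/16\le T\le\kappa$, it suffices to run $O((\kappa/T)\log(1/\varepsilon))$ blocks, each of length at most $64T^s$. Finally, $\kappa T^{s-1}=O(\kappa^s+\kappa\delta^{1-s})$. ∎

### D.3 Proof of Theorem 2

**Step 1: Identical clients.** Let $F$ be convex and $L_\gamma$-smooth, with a minimizer. Its conjugate $F^*$ is $(1/L_\gamma)$-strongly convex, and $1/L_\gamma-\gamma\ge1/L_{\max}$. So $F^*-\frac\gamma2\|\cdot\|^2$ is the conjugate of a convex $L_{\max}$-smooth function whose Moreau envelope is $F$.

Give that function to every client. Then (2) is gradient descent on $F$ with steps $\gamma\alpha_k$, and $f-\inf f\ge F-\inf F$.

Put $\sigma_k=L_\gamma\gamma\alpha_k$. If $\mathcal R(\sigma)>2L_{\max}/L_\gamma$, some such instance has error at least $L_{\max}R^2$. Because $L_{\gamma,\tau}(1+\gamma L_{\max})\le L_{\max}$, this implies (7) for any $c_q\le1$. From now on assume $\mathcal R(\sigma)\le2L_{\max}/L_\gamma$.

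**Step 2: Bound the truncated steps.** Let $H=2^{14}/(\nu\ell)$ and $\lambda=1/(L_\gamma H)$. Since $\lambda\le\nu\ell/L_\gamma$ and $L_{\gamma,\tau}\le\nu\ell+L_\gamma$, we have $\min\{1,\lambda\}\le2\delta$. We claim that

$$\sum_k\min\{\gamma\alpha_k,H\}\le\bar T:=C_qHK\delta^q.$$

If $\lambda\ge1$, then $\delta\ge1/2$ and the claim is immediate. If $\lambda<1$, use

$$\frac{\min\{\gamma\alpha_k,H\}}H=\min\{\lambda\sigma_k,1\}\le2\lambda+2\log\big(1+\lambda(\sigma_k-2)_+\big).$$

Sum over $k$ and apply Lemma 5. We have $\lambda\le\lambda^q\le2\delta^q$, and (6) bounds the logarithmic terms by $C_qK\delta^q$. This proves the claim.

**Step 3: Apply the planar instance.** Take $m=\lfloor nL_\gamma/(3\ell)\rfloor$. Then $1\le m\le n/3$, $3m\ell/n\le L_\gamma$ and $m\ge nL_\gamma/(6\ell)$. By (6), $\max\{1,1/V\}\le3K\delta^q$. After enlarging $C_q$, Lemma 4 applies and gives error at least

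$$\frac{(1+\gamma L_{\max})\,\nu\ell}{2^{19}C_qK\delta^q}.$$

Since $\nu\ell=\delta L_{\gamma,\tau}$ and $R=1$, this is (7). ∎

## E Proofs of lemmas

### E.1 Proof of Lemma 1

Let $\bar x$ be any function of $S_0,\dots,S_{i-1}$. Expand $\|x_{k+1}-\bar x\|^2$, use (9) and convexity, and sum over $i\le k<j$. This gives

$$D_{i,j}-T\,\mathbb Eh(\bar x)\le\tfrac12\mathbb E\|x_i-\bar x\|^2-\tfrac12\mathbb E\|x_j-\bar x\|^2.$$

For (a), let $\bar x$ be the projection of $x_i$ onto $\mathcal X_\star$. The choice $\bar x=x_i$ gives

$$D_{i,j}-Th_i\le-\tfrac12\mathbb E\|x_j-x_i\|^2,$$

which proves (b).

Now take $\bar x=\mathbb E_ix_j$. By Jensen's inequality, $\mathbb Eh(\bar x)\le h_j$ and $\mathbb E\|x_i-\bar x\|^2\le\mathbb E\|x_j-x_i\|^2$. Hence

$$D_{i,j}-Th_j\le\tfrac12\mathbb E\|x_j-x_i\|^2.$$

Adding the last two displays proves (c). ∎

### E.2 Proof of Lemma 2

Assign each block a noise charge $e\ge0$. A leaf at round $i$ has $e=2\delta h_i$. A join whose middle step is at round $k$ has $e=u^2(e_1+\delta h_k)+e_2$. Put

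$$X=D_{i,j}-Th_j,\qquad Z=X+\frac{T^2}2e.$$

We show by induction that every block satisfies

$$\text{(I)}\quad Z\ge\frac{T^2}2G_j,\qquad\qquad\text{(II)}\quad e\le\delta\Big((3W-1)h_j+\frac{\psi Z}T\Big).$$

These imply the lemma, because $Z\ge0$ and $X\ge(1-\frac{\delta\psi T}2)Z-\frac{3W-1}2\delta T^2h_j$.

**Leaf.** Here $j=i+1$, $T\le1$, and

$$Z/T=h_i-h_j-\tfrac T2\hat G_i+T\delta h_i.$$

Since $h$ is convex and $\frac12$-smooth,

$$h(x_i)-h(x_j)\ge T\langle g_j,\hat g_i\rangle+\|g_j-g_i\|^2.$$

Moreover,

$$2\langle g_j,\hat g_i\rangle\ge\|g_j\|^2+\|\hat g_i\|^2-2\|g_j-g_i\|^2-2\|\hat g_i-g_i\|^2.$$

Taking expectations gives $h_i-h_j\ge\frac T2(G_j+\hat G_i)-T\delta h_i$, which is (I).

Smoothness and convexity also give $TG_i-\frac T4\hat G_i\le h_i-h_j\le TG_i$. Therefore

$$Z/T\ge T(G_i+\delta h_i)-\tfrac{3T}4\hat G_i\ge\tfrac T4G_i\ge\tfrac14(h_i-h_j).$$

So $e=2\delta h_i\le\delta(2h_j+8Z/T)$, which is (II).

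**Join.** The first block ends at $x_k$, and the second runs from $x_{k+1}$ to $x_j$. Define

$$\Delta=h_k-h_j,\qquad Y=\frac{u^2T^2}2\hat G_k,\qquad Q=\frac{X_2}{v^2}-Y,\qquad Z_1'=Z_1+\frac{u^2T^2}2\delta h_k.$$

By (I) for the first block, $Z_1'\ge Y$. We will use the identities $1-v=u(1+v)$ and $1-u=2v/(1+v)$. The definitions give

$$X=X_1+v^2Q+(1-v)T\Delta,\qquad Z-X=(Z_1'-X_1)+\frac{Z_2-X_2}{v^2}.\tag{11}$$

Rounds $k,\dots,j-1$ have mass $(1+u)vT$ and progress $uvTh_k+vTh_j+v^2Q$. Applied to these rounds, Lemma 1(b) and (c) become

$$vQ\le T\Delta,\qquad(1+v)Q\le T\Delta.\tag{12}$$

The second inequality and (11) give $X\ge X_1+Q$. Hence

$$Z\ge Z_1'-Y+\frac{Z_2}{v^2}\ge\frac{T^2}2G_j,$$

which is (I).

For (II), we first check that

$$(1-v)T\Delta\ge v(1-v)Q+uT\Delta_+ .$$

If $\Delta\le0$, this follows from the first inequality in (12). If $\Delta>0$, write $1-v=u+uv$ and apply the second inequality in (12) to the term $uvT\Delta$.

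It follows that $X\ge X_1-vY+X_2/v+uT\Delta_+$. Add the second identity in (11), and use $Z_2\ge X_2$ and $Z_1'\ge\max\{Y,Z_1\}$. This gives

$$Z\ge(1-v)Z_1+\frac{Z_2}v+uT\Delta_+ .\tag{13}$$

All three terms on the right are nonnegative. By (II) for the two sub-blocks,

$$e\le\delta(3W-1)h_j+\frac\delta T\Big(\frac{\psi_1}{1+v}(1-v)Z_1+\psi_2\frac{Z_2}v+3uW_1\cdot uT\Delta_+\Big).$$

By (13) and the definition of $\psi$, the bracket is at most $\psi Z$. This proves (II). ∎

### E.3 Proof of Lemma 3

Let $\Lambda$ be the number of leaves of a block, so that its length is $2\Lambda-1$. We show, by induction along Definition 2, that $B(T,w)$ is a block of mass $T$ with

$$W\le w,\qquad\psi\le2\max\{w,16\},\qquad\Lambda\le\max\Big\{1,\Big(2+\frac{60}{\sqrt w}\Big)T^s\Big\}.$$

Rule 1 gives a leaf, for which this is clear.

**Rule 2.** This is a join with $u=v=1/\rho$, so $1+v=\sqrt2$. We have $W\le(\sqrt2/\rho^2+3/4)w\le w$. The bound on $\psi$ follows from the induction hypothesis and $3uW_1\le3\sqrt2\,w/\rho\le2w$.

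Since $(T/\rho)^s=T^s/2>1/2$, the second term in the bound on $\Lambda$ is the larger one for both sub-blocks. Hence

$$\Lambda\le\frac{T^s}2\Big(4+\frac{60}{\sqrt w}\big(2^{-1/4}+\sqrt{4/3}\big)\Big).$$

This suffices, because $2^{-1/4}+\sqrt{4/3}<0.841+1.155<2$.

**Rule 3.** Take $u=1/r$ and $v=(r-1)/(r+1)$. Then $u+v+uv=1$, $vt_r=t_{r+1}$ and $uvt_r=t_{r+1}/r$. So the part of the sequence that starts at index $r$ is the join of $B(t_r/r,16)$ with the part that starts at index $r+1$. The whole sequence is a block of mass $t_9=T$, with

$$W\le1+16\sum_{r\ge9}r^{-2}\le3,\qquad\psi\le\max\{8,\,32,\,48/9\}=32.$$

Since $t_{\bar r-1}>1$, we have $\bar r-8\le9\sqrt T\le9T^s$. From $r^2(r-1)\ge(r-\frac12)^3$ and the convexity of $x^{-3s}$,

$$\sum_{r\ge9}\Big(\frac{t_r}r\Big)^s\le(72T)^s\int_8^\infty x^{-3s}\,dx=\frac{9^s8^{1-2s}}{3s-1}T^s\le\frac43T^s.$$

The fraction equals $1.258\ldots$. Each $B(t_r/r,16)$ has at most $1+17(t_r/r)^s$ leaves. Therefore

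$$\Lambda\le\Big(9+17\cdot\frac43\Big)T^s\le32T^s\le\Big(2+\frac{60}{\sqrt w}\Big)T^s,$$

where the last step uses $w<4$. This completes the induction. For $w=3$ and $T>1$, the same display bounds the length by $64T^s$. ∎

### E.4 Proof of Lemma 4

**The instance.** Set

$$b=\frac{m\ell}n,\quad\mu=\frac1{2\bar T},\quad\beta=\sqrt{\frac\mu{2b}},\quad\omega=\frac\ell\tau,\quad j_0=\max\Big\{1,\frac V2\Big\},\quad\theta=\frac{H\omega\beta\sqrt{j_0}}8.$$

Then $H\omega^2V=2^{15}b$. It follows that $\theta^2=2^7Hj_0/(V\bar T)\le1/16$. Also $\theta/\beta\ge2^{11}/(\nu\tau)\ge4$, because $\nu\tau\le1$.

Write $x=(y,z)$. Assign each of the three convex sets

$$\{y+\beta z=0\},\qquad\{y-\beta z=0\},\qquad\{|y|\le\theta z\}$$

to $m$ clients, and assign $\mathbb R^2$ to the remaining clients. A client with set $\mathcal X_i$ has $f_i=\frac{L_{\max}}2\operatorname{dist}^2(\cdot,\mathcal X_i)$, and therefore $M_i=\frac\ell2\operatorname{dist}^2(\cdot,\mathcal X_i)$. Thus $f=(1+\gamma L_{\max})M^\gamma$, the function $M^\gamma$ is $3b$-smooth, and $x_\star=0$. Start from $x_0=(0,1)$.

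Define

$$\Psi(x)=z+\frac\theta8\big(|y|-2\theta z\big)_+=\max\Big\{z,\ \Big(1-\frac{\theta^2}4\Big)z+\frac\theta8|y|\Big\}.$$

Let $x'=(y',z')$ be the result of one round from $x$, with $\zeta=\gamma\alpha_k$. We claim that

$$\Psi(x)>0\quad\Longrightarrow\quad\mathbb E\Psi(x')\ge\big(1-\mu\min\{\zeta,H\}\big)\Psi(x).\tag{14}$$

If $\Psi(x)>0$, then $z+\theta|y|>0$. On that open set,

$$M^\gamma(x)=b_1(y^2+\beta^2z^2)+\frac{b_0}2r^2,$$

where $r=(|y|-\theta z)_+$, $b_1=b/(1+\beta^2)$ and $b_0=b/(1+\theta^2)$. By symmetry we may assume $y\ge0$.

**Case 1: $y\ge2\theta z$.** Here $r=y-\theta z$, $y\le2r$ and $\theta z\le r$. The linear function $(1-\theta^2/4)z+\theta y/8$ lies below $\Psi$ and equals it at $x$. Its expected increment is $\zeta$ times

$$\Big(1-\frac{\theta^2}4\Big)(b_0\theta r-2b_1\beta^2z)-\frac\theta8(2b_1y+b_0r)\ \ge\ b\theta r\Big[\frac{63}{64}\Big(\frac{16}{17}-\frac18\Big)-\frac58\Big]\ \ge\ 0.$$

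So (14) holds.

**Case 2: $y<2\theta z$.** Here $\Psi(x)=z>0$. Match the clients of the two lines in $m$ pairs, with one client of each line per pair. Let $N$ be the number of sampled clients in these pairs, and let $P$ be the number of pairs with exactly one sampled member.

Let $\mathcal G$ record the sampled clients outside the pairs and the number sampled from each pair. Given $\mathcal G$, the difference $\Xi$ between the sample counts of the two lines is a sum of $P$ independent uniform signs. The update is

$$y'=y_0-\frac{\zeta\omega\beta z\,\Xi}{1+\beta^2},\qquad z'=z_0-\frac{\zeta\omega(\beta y\,\Xi+\beta^2zN)}{1+\beta^2},$$

where $y_0$ and $z_0$ are determined by $\mathcal G$. We have $z_0\ge z$, since the clients that hold the cone can only increase $z$.

Given $\mathcal G$, the variable $\Xi$ is symmetric, with second moment $P$ and fourth moment at most $3P^2$. Hölder's inequality gives $\mathbb E[|\Xi|\mid\mathcal G]\ge\sqrt{P/3}$. Using symmetry and $\beta\le1/16$, we get

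$$\mathbb E[|y'|\mid\mathcal G]\ge\tfrac12\zeta\omega\beta z\sqrt P,\qquad\mathbb E[z'\mid\mathcal G]\ge z(1-\zeta\omega\beta^2N).$$

As a function of $(|y|,z)$, the potential $\Psi$ is convex and nondecreasing in both arguments. Also $\omega\beta^2\,\mathbb EN=2b\beta^2=\mu$. Jensen's inequality therefore gives

$$\frac{\mathbb E\Psi(x')}z\ge1-\mu\zeta+\frac\theta8\,\mathbb E\Big(\tfrac12\zeta\omega\beta\sqrt P-2\theta\Big)_+.\tag{15}$$

This proves (14) for $\zeta\le H$.

For $\zeta>H$ we estimate $P$. A given pair is split with probability $\pi=\frac{2\tau(n-\tau)}{n(n-1)}$, so $\mathbb EP=V$. If $m\ge2$, then $n\ge6$, and two given pairs are both split with probability

$$\pi\cdot\frac{2(\tau-1)(n-\tau-1)}{(n-2)(n-3)}\le3\pi^2.$$

Hence $\mathbb EP^2\le V+3V^2\le7j_0V$. Since $P$ is an integer, the Paley–Zygmund inequality gives

$$\Pr(P\ge j_0)\ge\Pr(P>V/2)\ge\frac V{28j_0}.$$

On the event $P\ge j_0$, the positive part in (15) is at least $\zeta\omega\beta\sqrt{j_0}/4$. So the last term of (15) is at least

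$$\frac{H\omega^2V\beta^2\zeta}{256\cdot28}=\frac{2^{14}}{7168}\,\mu\zeta\ge\mu\zeta.$$

This completes the proof of (14).

**Conclusion.** Applying (14) in every round to the positive part $\Psi_+$ gives

$$\mathbb E\Psi_+(x_K)\ge\prod_{k<K}\big(1-\mu\min\{\gamma\alpha_k,H\}\big)\ge1-\mu\bar T=\tfrac12.$$

Everywhere, $\Psi(x)\le\|x\|$ and $M^\gamma(x)\ge b_1\beta^2\|x\|^2\ge\frac\mu4\|x\|^2$. Hence $\mathbb EM^\gamma(x_K)\ge\mu/16=1/(32\bar T)$. Multiplying by $1+\gamma L_{\max}$ proves the lemma. ∎

### E.5 Proof of Lemma 5

Define $c$ by $2^{1/q}=1+\sqrt{1+c}$. Since $q<s$, we have $c>1$. Let $a$ be given by Fact 3.

**Step 1: A scalar inequality.** We show that

$$u,v>0,\quad u+v+cuv=1\quad\Longrightarrow\quad u^q+v^q\ge1.\tag{16}$$

Regard $v$ as a function of $u$, so that $v'=-(1+cv)/(1+cu)$. The two variables coincide at $u_0=2^{-1/q}$, and by symmetry we may assume $u\le u_0$. The derivative of $u^q+v^q$ has the sign of

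$$\chi(u)=\log\frac{u^{q-1}(1+cu)}{v^{q-1}(1+cv)}.$$

Differentiation gives

$$(1+cu)\chi'=2cq-(1-q)\Big(\frac1{uv}-c\Big),\qquad(uv)'=\frac{v-u}{1+cu}\ge0.$$

So $\chi'$ changes sign at most once, from negative to positive. Since $\chi(u_0)=0$, the function $\chi$ changes sign at most once on $(0,u_0)$, from positive to negative. Thus $u^q+v^q$ attains its minimum over $[0,u_0]$ at an endpoint. It equals $1$ at both endpoints, which proves (16).

**Step 2: An extremal problem.** Index the steps by $[K]=\{1,\dots,K\}$. For $t\in[0,\infty)^K$, give an interval $I$ of indices, possibly empty, the *cost* $a(|I|+1)+\sum_{k\in I}t_k$. Removing a set $A\subseteq[K]$ leaves $|A|+1$ such intervals, which we call its gaps. Define

$$U_A(t)=\prod_{\text{gaps }I}\operatorname{cost}(I)\prod_{k\in A}\frac c{t_k}\in(0,\infty],\qquad U=\min_AU_A,\qquad\Phi(t)=U(t)^2\prod_k(1+\lambda t_k).$$

For $t_k=(\sigma_k-2)_+$, each gap $I$ has cost at least $a+\sum_{k\in I}\sigma_k$, because $a\ge2$. Fact 3 then gives $\mathcal R(\sigma)\ge1/(4U(t)^2)$. It therefore suffices to prove

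$$\sup_t\log\Phi(t)\le C_q\big(K\lambda^q+\log(2K)\big).\tag{17}$$

The function $1/U=\max_A1/U_A$ is continuous and positive, so $\Phi$ is continuous. Choosing $A=\{k:t_k\ge1\}$ shows that $\Phi(t)\to0$ as $\|t\|\to\infty$. Hence $\Phi$ has a maximizer $t$. Call $A$ *tight* if $U_A(t)=U(t)$. Under small perturbations of $t$, only tight sets can attain the minimum.

**Step 3: The tight sets.** Every $k$ belongs to some tight set, since otherwise a small increase of $t_k$ would increase $\Phi$. In particular, all $t_k$ are positive.

Every $k$ is also missing from some tight set. Otherwise, multiplying $t_k$ by some $\xi<1$ close to $1$ would multiply $\Phi$ by at least $1/\xi$.

Adding an index $k$ to $A$ multiplies $U_A$ by

$$\frac{c\,lr}{t_k(l+t_k+r)},\tag{18}$$

where $l$ and $r$ are the costs of the two new gaps. This factor increases with $l$ and $r$, and these costs shrink as $A$ grows. So $\log U_A$ is submodular, and the tight sets are closed under union and intersection. In particular, $\emptyset$ and $[K]$ are tight.

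Take a maximal chain of tight sets. We claim that consecutive members $A\subset A'$ differ by one index. Suppose instead that two indices $j<k$ both lie in $A'\setminus A$. For any tight $E$, the set $(E\cap A')\cup A$ is tight, so it equals $A$ or $A'$. Hence $E$ contains both of $j,k$ or neither.

If $E$ contains neither, then $j$ and $k$ lie in the same gap of $E$. Indeed, suppose $i\in E$ with $j<i<k$. The sets $E_1=E\cup\{1,\dots,i\}$ and $E_2=E\cup\{i,\dots,K\}$ satisfy

$$U_{E_1}U_{E_2}=U_EU_{[K]}=U^2.$$

Then $E_1$ is tight and contains $j$ but not $k$, which is impossible.

Now multiply the larger of $t_j,t_k$ by some $\xi>1$ close to $1$, and divide the other by $\xi$. Their product is unchanged and their sum strictly increases. No tight $U_E$ decreases, while $(1+\lambda t_j)(1+\lambda t_k)$ increases. This contradicts the maximality of $\Phi(t)$ and proves the claim.

**Step 4: Counting.** The chain inserts the indices one at a time. It thus defines a binary tree of gaps, whose $N=K+1$ leaves are empty gaps of cost $a$.

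At each split, the factor (18) equals $1$. With $T=l+t_k+r$, the numbers $u=l/T$ and $v=r/T$ therefore satisfy $u+v+cuv=1$. By (16), $T^q\le l^q+r^q$. By induction, a gap with $N'$ leaves below it has cost at most $a(N')^{1/q}$. In particular,

$$U(t)=U_\emptyset(t)\le aN^{1/q}.$$

If the split at $k$ has $N_1$ and $N_2$ leaves on its two sides, then

$$t_k=\frac{c\,lr}T\le c\min\{l,r\}\le ca\min\{N_1,N_2\}^{1/q}.$$

By induction on the tree, at most $(N/m-1)_+$ splits have at least $m$ leaves on both sides. So the $j$-th largest entry of $t$ is at most $ca(N/j)^{1/q}$. It follows that

$$\sum_k\log(1+\lambda t_k)\le N\int_0^\infty\log\big(1+ca\lambda x^{-1/q}\big)\,dx=C_qN\lambda^q,$$

where the integral converges because $q<1$. Together with the bound on $U(t)$, this proves (17). ∎
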